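# A Short Proof of the Tightened Variational Representations of $f$-Divergences

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Legendre-transform representation of an $f$-divergence can be tightened by an inner optimization over transformations of the test function, as shown by Birrell, Katsoulakis and Pantazis. We give a short, self-contained proof of their theorem in its most general form, including unbounded test functions, infinite divergence, attainment, and continuous test functions on arbitrary metric spaces. The classical formula over bounded test functions is proved along the way. The argument evaluates the derivative of $f$ at a clipped likelihood ratio and discards one term, which is nonnegative because its two factors have the same sign. It uses no biconjugation theorem, no countable family of affine minorants, and no selection of maximizers.

## I. Introduction

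A variational representation expresses a divergence between probability distributions as a supremum of expectations. Because expectations can be estimated from samples, such formulas are used to estimate likelihood ratios [2] and mutual information [3], and to train generative models [4]. One divergence can have several representations, some tighter than others [5], [6]. The main result of Birrell, Katsoulakis and Pantazis [1, Theorem 1, restated more generally as Theorem 5] produces a tighter representation from any family of transformations that contains the identity.

Two estimates lie behind that theorem. The *upper bound* says that no integrable test function gives a value above the divergence. The *lower bound* says that bounded test functions come arbitrarily close to it. The upper bound is known to follow by integrating the Fenchel–Young inequality. The work is in the lower bound, which [1] quotes from the literature. The general proofs that we know obtain it from convex duality, either on a space of measures [7], [8] or on the real line followed by a discretization [9]–[11].

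Here we replace that step by a single inequality. Subtract from $f$ a supporting line at $1$ to get $\bar f\ge 0$, and let $H$ be the Legendre-transform objective functional. If $u$ lies pointwise between $1$ and $dQ/dP$ and stays in a compact interval interior to the domain of $f$, then

$$E_P[\bar f(u)]\;\le\;H[f'_+(u)].\tag{1}$$

The divergence equals $E_P[\bar f(dQ/dP)]$, so letting $u$ tend to $dQ/dP$ proves the lower bound.

Section II states the theorem, Section III compares the argument with earlier ones, and Section IV contains the whole proof.

## II. The Tightened Variational Representation

### Background

Fix $-\infty\le a<1<b\le\infty$. As in [1], $\mathcal F_1(a,b)$ denotes the convex functions $f:(a,b)\to\mathbb R$ that vanish at $1$. At a finite endpoint $f$ is given its limiting value, possibly $+\infty$, and outside $[a,b]$ it is $+\infty$. Its Legendre transform and subdifferential are

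$$f^*(y)=\sup_{z\in\mathbb R}\{zy-f(z)\},\qquad 
\partial f(x)=\{y\in\mathbb R: f(z)\ge f(x)+y(z-x)\ \text{ for all } z\in\mathbb R\}.$$

We use the elementary facts that, on $(a,b)$, the function $f$ is continuous and has a finite, nondecreasing right derivative $f'_+$ with $f'_+(x)\in\partial f(x)$. In particular,

$$\bar f(x)\equiv f(x)-m(x-1)\ge0,\qquad\text{where } m\equiv f'_+(1).$$

Let $P,Q$ be probability measures on $(\Omega,\mathcal M)$. If $Q\ll P$, fix a finite, nonnegative version $r$ of $dQ/dP$. Since $E_P[r]=1$,

$$D_f(Q\|P)\equiv E_P[f(r)]=E_P[\bar f(r)]\in[0,\infty].\tag{2}$$

If $Q\not\ll P$, the convention is $D_f(Q\|P)=\infty$.

We write $\mathcal M_b(\Omega)$, $C_b(\Omega)$ and $L^1(Q)$ for the bounded measurable, bounded continuous and $Q$-integrable real-valued functions. Functions that agree $Q$-a.s. are not identified. The objective functional, and its tightening by a family $\mathcal T$ of transformations, are

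$$H[\phi]=E_Q[\phi]-E_P[f^*(\phi)],\qquad H_{\mathcal T}[\phi]=\sup_{T\in\mathcal T}H[T(\phi)].$$

### Theoretical Results

**Theorem 1** ([1]). *Let $f\in\mathcal F_1(a,b)$, and assume that $D_f(Q\|P)<\infty$ or that $f^*$ is bounded below. Let $\Phi\subset L^1(Q)$, and let $\mathcal T$ be a family of maps $\Phi\to L^1(Q)$ containing the identity.*

1. *$H$ is well defined on $L^1(Q)$, with values in $[-\infty,\infty)$, and*

$$H[\phi]\le H_{\mathcal T}[\phi]\le D_f(Q\|P)\qquad\text{for all }\phi\in\Phi.\tag{3}$$

2. *If $Q\ll P$ and $\phi^*\in L^1(Q)$ satisfies $\phi^*\in\partial f(r)$ $P$-a.s., then $H[\phi^*]=D_f(Q\|P)$.*

3. *The representation*

$$D_f(Q\|P)=\sup_{\phi\in\Phi}H_{\mathcal T}[\phi]\tag{4}$$

*holds in each of the following cases:*

- *(a) $\Phi$ contains a function $\phi^*$ as in part 2. The supremum is then attained at $\phi^*$.*
- *(b) $\mathcal M_b(\Omega)\subset\Phi$.*
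- *(c) $\Omega$ is a metric space with its Borel $\sigma$-algebra, $Q\ll P$, and $C_b(\Omega)\subset\Phi$.*

**Remark 1.** In [1] the optimizer is $\phi^*=f'(r)$. There $f$ is $C^1$ with $f'$ strictly increasing, $a\le r\le b$, and $f'$ has a finite limit at any endpoint that $r$ attains. Part 2 covers this situation. At interior points $f'(x)\in\partial f(x)$. At such an endpoint the same inclusion follows by letting $x$ tend to it in $f(z)\ge f(x)+f'(x)(z-x)$.

(i) Case (c) includes the version in [1] in which $\Phi$ and the ranges of the transformations consist of continuous $Q$-integrable functions.

(ii) Taking $\Phi=L^1(Q)$ and $\mathcal T=\{\mathrm{id}\}$ gives the extension to unbounded test functions, [1, Theorem 4].

(iii) The test functions in the proof are explicit. For $f(x)=x\log x$ one can take $\phi_n=1+\log\min\{\max\{r,1/n\},n\}$. The set $\{r=0\}$, on which $\partial f(r)$ is empty, needs no separate treatment.

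## III. Connections with Existing Derivations

1. **The original proof.** The argument in [1, Section VI] starts from the formula over $\mathcal M_b(\Omega)$. It reaches $L^1(Q)$ through a structural lemma on $f^*$, an integrability lemma, and four applications of dominated or monotone convergence. It then inverts $f'$ to identify the optimizer and invokes Lusin's theorem for continuous test functions. We use none of these results.

2. **The upper bound and attainment.** Our proofs of parts 1 and 2 are the standard Fenchel–Young argument; see [2, Lemma 1] and [11, Proposition 5.28]. The approximation by continuous functions in case (c) is also standard.

3. **The lower bound by duality.** Broniatowski and Keziou [7] and Agrawal and Horel [8] use convex duality on spaces of measures. Polyanskiy and Wu [9, Chapter 7] first reduce to finite partitions. The short calculation in [2, Lemma 1] uses $f^{**}=f$ and exchanges a supremum with an integral. It ranges over all measurable functions and does not produce bounded ones.

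4. **The lower bound by affine minorants.** The shortest complete argument we know, and the closest to ours, is the one given for $Q\ll P$ by Lin [11, Proposition 5.28]; compare [10, Theorem 2.7]. It has four steps:
   - represent $f$ as the supremum of a countable family of affine functions, including at the boundary of its domain;
   - select at each sample point the best of the first $n$, and check that this index is measurable;
   - compare the selected intercept with $f^*$ at the selected slope;
   - pass to the limit.

   Lemma 1 below replaces the first three steps by the sign of one product. The left side of (1) involves only values of $f$, so its convergence follows from continuity. We never have to show that affine minorants recover $f$.

5. **Origin of the test functions.** The substitution $\phi=f'(u)$ is familiar from divergence estimation [12], [13, Lemma S1]. Truncating the likelihood ratio is a classical device in the proof of the Donsker–Varadhan formula [14]. Our contribution is to combine the two through (1), which applies to every $f\in\mathcal F_1(a,b)$ without any smoothness or growth condition.

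## IV. Proof of Theorem 1

The definition of $f^*$ gives the Fenchel–Young inequality

$$xy-f^*(y)\le f(x),\qquad\text{with equality if } y\in\partial f(x).\tag{5}$$

Equality holds because $y\in\partial f(x)$ means that $z\mapsto zy-f(z)$ is maximal at $x$. In particular, $f^*(m)=m$. As a supremum of affine functions, $f^*$ is convex and lower semicontinuous, hence Borel measurable.

**Lemma 1.** *Suppose $Q\ll P$. Let $u$ be a measurable function that takes values in a compact subinterval of $(a,b)$ and lies pointwise between $1$ and $r$. Then $\phi=f'_+(u)$ belongs to $\mathcal M_b(\Omega)$, and $H[\phi]\ge E_P[\bar f(u)]$.*

*Proof.* Since $f'_+$ is monotone, $\phi$ is bounded and measurable. By (5), $f^*(\phi)=u\phi-f(u)$, which is also bounded. Using $E_P[r-1]=0$, we get

$$H[\phi]=E_P\big[f(u)+\phi\,(r-u)\big]=E_P\big[\bar f(u)+(\phi-m)(r-u)\big].$$

Where $1\le u\le r$, both factors $\phi-m$ and $r-u$ are nonnegative. Where $r\le u\le 1$, both are nonpositive. ∎

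*Proof of Theorem 1.*

**Part 1.** If $D_f(Q\|P)=\infty$, then $f^*$ is bounded below by hypothesis. So $H$ is well defined with values in $[-\infty,\infty)$, and $H\le D_f(Q\|P)$ trivially.

Otherwise $Q\ll P$ and $f(r)$ is $P$-integrable. For $\phi\in L^1(Q)$, (5) gives

$$f^*(\phi)\ge r\phi-f(r),\tag{6}$$

and the right side is $P$-integrable. Thus $H[\phi]$ is well defined, and integrating (6) gives $H[\phi]\le D_f(Q\|P)<\infty$.

In both cases, applying the bound to each $T(\phi)$ gives the second inequality in (3). The first holds because $\mathrm{id}\in\mathcal T$.

**Part 2.** By (5), $f^*(\phi^*)=r\phi^*-f(r)$ $P$-a.s. Since $r\phi^*$ is $P$-integrable, integration gives the claim.

**Part 3.** By (3), it suffices to show that $\sup_{\phi\in\Phi}H[\phi]\ge D_f(Q\|P)$.

*(a)* Part 2 and (3) give $H[\phi^*]=H_{\mathcal T}[\phi^*]=D_f(Q\|P)$.

*(b)* Suppose first that $Q\ll P$ and $a\le r\le b$ $P$-a.s. This is automatic when the divergence is finite. Choose $a<a_n\le1\le b_n<b$ with $a_n\to a$ and $b_n\to b$, and put

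$$u_n=\min\{\max\{r,a_n\},b_n\},\qquad \phi_n=f'_+(u_n).$$

Then $u_n$ lies between $1$ and $r$. Also $u_n\to r$ $P$-a.s., so $\bar f(u_n)\to\bar f(r)$ $P$-a.s., by continuity on $(a,b)$ and by the definition of $f$ at the endpoints. Lemma 1, Fatou's lemma and (2) give

$$\liminf_n H[\phi_n]\ \ge\ \liminf_n E_P[\bar f(u_n)]\ \ge\ E_P[\bar f(r)]=D_f(Q\|P).$$

In the remaining cases the divergence is infinite, and two-valued test functions give $H[\phi_n]\to\infty$:

- If $Q\not\ll P$, pick $A$ with $P(A)=0<Q(A)$. Then $\phi_n=m+n1_A$ has $H[\phi_n]=nQ(A)$.
- If $Q\ll P$ and $P(r>b)>0$, then $b$ is finite and $f^*(m+n)\le f^*(m)+nb$. So $\phi_n=m+n1_{\{r>b\}}$ has $H[\phi_n]\ge nE_P[(r-b)^+]$.
- If $Q\ll P$ and $P(r<a)>0$, then $a$ is finite and $f^*(m-n)\le f^*(m)-na$. So $\phi_n=m-n1_{\{r<a\}}$ has $H[\phi_n]\ge nE_P[(a-r)^+]$.

*(c)* Fix $n$. Since $Q\ll P$, the function $\phi_n$ constructed in (b) takes values in a compact interval $J$ at whose endpoints $f^*$ is finite. Depending on the case, $J$ is $[f'_+(a_n),f'_+(b_n)]$, $[m,m+n]$ or $[m-n,m]$. By convexity, the restriction of $f^*$ to $J$ is finite and upper semicontinuous. It is also lower semicontinuous, hence continuous and bounded.

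Choose $\psi_k\in C_b(\Omega)$ with $\psi_k\to\phi_n$ $P$-a.s. (see Appendix A), and therefore also $Q$-a.s. Clipping $\psi_k$ to $J$ preserves these properties. Bounded convergence then gives $H[\psi_k]\to H[\phi_n]$. Hence $\sup_{\psi\in C_b(\Omega)}H[\psi]\ge H[\phi_n]$ for every $n$, and the estimates in (b) complete the proof. ∎

## Appendix A. Approximation by Continuous Functions

For completeness, we recall the textbook proof that a bounded Borel function on a metric space $(\Omega,d)$ is a $P$-a.s. limit of functions in $C_b(\Omega)$.

Let $V$ be the closure of $C_b(\Omega)$ in $L^1(P)$. For a nonempty closed set $C$, the functions $(1-k\,d(\cdot,C))^+$ decrease to $1_C$, so $1_C\in V$. Since $V$ is a closed linear subspace containing the constants, the Borel sets $A$ with $1_A\in V$ form a class that is closed under complements and countable disjoint unions. By the $\pi$–$\lambda$ theorem, this class contains every Borel set.

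Thus $V$ contains all simple functions and their uniform limits, that is, all of $\mathcal M_b(\Omega)$. Finally, a sequence converging in $L^1(P)$ has a $P$-a.s. convergent subsequence.
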